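# A short proof that the min-max (regret) selecting items problem is hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the choice of $p$ items out of $n$ when the item costs are described by a list of $K$ scenarios, which is part of the input. Kasperski, Kurpisz and Zieliński proved that, unless P=NP, neither the min-max nor the min-max regret version of this problem has a polynomial time constant factor approximation algorithm. Their proof combines a Ramsey-type bound with the $|V|^{1-\epsilon}$ inapproximability of the independence number. We give a proof that needs only the basic PCP theorem and one inequality, obtained by a short induction. The same instances serve both criteria. The argument also excludes a ratio of $O(\log^{1-\delta}K)$ for every fixed $\delta\in(0,1)$, unless all problems in NP have quasi-polynomial time algorithms.

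## 1 Preliminaries

An instance $(U,p,\Gamma)$ consists of a set $U$ of $n$ items, a positive integer $p\le n$, and an explicit list $\Gamma$ of $K$ *scenarios*. A scenario $S$ gives each item $u$ a nonnegative integer cost $c_u(S)$. The feasible solutions are the $p$-element subsets of $U$, and their family is denoted by $\Phi$. For $X\subseteq U$ write $F(X,S)=\sum_{u\in X}c_u(S)$, and let $F^*(S)=\min_{X\in\Phi}F(X,S)$. The problems MIN-MAX SELECTING ITEMS and MIN-MAX REGRET SELECTING ITEMS ask for a set $X\in\Phi$ minimizing, respectively,

$$cost_1(X)=\max_{S\in\Gamma}F(X,S)\qquad\text{and}\qquad cost_2(X)=\max_{S\in\Gamma}\bigl(F(X,S)-F^*(S)\bigr).$$

Throughout, $K$ is part of the input.

**Previous results** The min-max problem is NP-hard already for two scenarios [5]. For unbounded $K$, Kasperski and Zieliński [13] excluded every constant ratio below 2 unless P=NP. On the positive side, Doerr [8] gave an $O(\log K/\log\log K)$-approximation algorithm for the min-max version.

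The main theorem of Kasperski, Kurpisz and Zieliński [11] excludes every constant ratio unless P=NP. We know of no other earlier proof of it. Their reduction takes the cliques of a fixed size in a graph $G=(V,E)$ as scenarios. A Ramsey-type bound, similar to one used by Chekuri and Khanna [6], then turns a solution of cost at most $C$ into an independent set of size $\lfloor p^{1/C}\rfloor$.

This loss is polynomial, so the reduction has to start from a very large gap. It uses Zuckerman's theorem [17] that independence numbers at least $|V|^{1-\epsilon}$ and below $|V|^{\epsilon}$ are NP-hard to distinguish. That theorem derandomizes, by means of explicit dispersers, a result of Håstad [9]. Håstad's result in turn rests on the PCP theorem, the parallel repetition theorem [15] and an analysis of the long code.

**Our results** We derive the theorem of [11], for both criteria, directly from the basic PCP theorem. An arbitrarily small constant gap suffices. Parallel repetition, Håstad's theorem, the dispersers and the Ramsey-type bound are all replaced by the induction in Lemma 1. Section 2 contains the complete proof, and the rest of the paper is not needed for it.

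In Section 3 we exclude a ratio of $O(\log^{1-\delta}K)$, assuming that NP is not contained in quasi-polynomial time. Such a bound is known for several network problems [14] and for representatives selection [12], where exactly one item must be taken from each of $p$ given groups. To our knowledge it has not been stated for SELECTING ITEMS.

Two ideas in the proof come from earlier work.

1. The recursive scenario set is the one Kasperski and Zieliński [14] used for shortest paths, and we treat the regret as they do. Their analysis relies on a path having to cross every clause gadget. A set of $p$ items has no such obligation: it may crowd into some parts of the instance and avoid the others. Lemma 1 is what controls this.

2. The split into heavy and light parts in Lemma 1 is close to an argument of Alon, Bucić and Sudakov [1, Lemma 6] on cliques in lexicographic powers of a graph. Their bound, as stated, loses a factor of 2 at each level. Our form makes the loss as small as we wish, which is why a small gap is enough.

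Lexicographic products have also been used by Sandeep [16] for the related vector scheduling problem, starting from a strong hardness result for graph coloring.

## 2 Hardness of approximation within a constant factor

Let $G=(V,E)$ be a nonempty graph without isolated nodes, and let $\alpha(G)$ be the maximum size of an independent set in $G$. For each $r\ge0$ we define a scenario set $\Gamma_r$ on the item set $V^r$, whose elements we write as words of length $r$.

- The only item in $V^0$ is the empty word. The set $\Gamma_0$ has one scenario, under which this item costs 1.
- For $r\geq 1$, the set $\Gamma_r$ has one scenario for each edge $\{v,w\}\in E$, with its ends in a fixed order, and each pair $(S,S')\in\Gamma_{r-1}\times\Gamma_{r-1}$. Under it, for every $u\in V^{r-1}$, the item $vu$ costs $c_u(S)$ and the item $wu$ costs $c_u(S')$. All other items cost 0.

By induction, $|\Gamma_r|=|E|^{2^r-1}$, and each scenario in $\Gamma_r$ gives cost 1 to exactly $2^r$ items and cost 0 to the rest.

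For a set $X\subseteq V^r$ of any size, let $f_r(X)=\max_{S\in\Gamma_r}F(X,S)$. For $r\ge1$ and $v\in V$, let $X_v=\{u\in V^{r-1}: vu\in X\}$. Since $S$ and $S'$ are chosen independently of each other,

$$f_r(X)=\max_{\{v,w\}\in E}\bigl(f_{r-1}(X_v)+f_{r-1}(X_w)\bigr).\tag{1}$$

The following lemma says that a cheap set is small.

**Lemma 1.** *Let $d\ge1$ and $B=\alpha(G)+|V|/2^d$. For all $r\ge0$ and $X\subseteq V^r$,*

$$|X|\le B^r f_r(X)^d.$$

*Proof.* We use induction on $r$. For $r=0$ we have $|X|=f_0(X)\in\{0,1\}$. Let $r\ge1$ and $t=f_r(X)$. Every node $v$ lies on an edge, so (1) gives $f_{r-1}(X_v)\le t$. Again by (1), no two nodes with $f_{r-1}(X_v)>t/2$ are adjacent, so there are at most $\alpha(G)$ such nodes. Therefore

$$|X|=\sum_{v\in V}|X_v|\le B^{r-1}\sum_{v\in V}f_{r-1}(X_v)^d\le B^{r-1}\bigl(\alpha(G)\,t^d+|V|\,(t/2)^d\bigr)=B^rt^d.\qquad\square$$

The only outside result we need is the PCP theorem in its standard form. Later proofs of it can be found in [7, 2].

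**Theorem 1** ([3, 4]). *There is a constant $\epsilon\in(0,1)$ for which the following problem is NP-hard. Given a CNF formula with $m$ clauses of three literals each, distinguish the case in which it is satisfiable (a yes-instance) from the case in which every assignment satisfies at most $(1-\epsilon)m$ clauses (a no-instance).*

**Theorem 2.** *There is a constant $\lambda\in(1,2)$ with the following property. For every fixed integer $r\ge1$, a formula $\varphi$ as in Theorem 1 can be transformed in polynomial time into an instance $(U,p,\Gamma)$ with costs in $\{0,1\}$ such that*

*(i) if $\varphi$ is a yes-instance, then $cost_1(X)\le1$ for some $X\in\Phi$;*

*(ii) if $\varphi$ is a no-instance, then $cost_1(X)\ge\lambda^r$ for all $X\in\Phi$.*

*Proof.* Fix an integer $d\geq 1$ with $3/2^d\le\epsilon/2$, and put $\lambda=(1-\epsilon/2)^{-1/d}\in(1,2)$.

Let $G=(V,E)$ be the usual graph of $\varphi$, going back to Karp [10]. Its nodes are the $3m$ occurrences of literals, and two of them are adjacent if they lie in the same clause or are negations of each other. No node is isolated. We take

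$$U=V^r,\qquad p=m^r,\qquad\Gamma=\Gamma_r.$$

There are $(3m)^r$ items and $|E|^{2^r-1}$ scenarios, so the construction takes polynomial time for fixed $r$.

(i) Fix a satisfying assignment and pick one true literal from each clause. This gives an independent set $W$ of size $m$, so $W^r\in\Phi$. Every edge has at most one end in $W$. Hence (1) yields

$$cost_1(W^r)=f_r(W^r)\le f_{r-1}(W^{r-1})\le\dots\le f_0(W^0)=1.$$

(ii) The literals of an independent set lie in distinct clauses and can all be made true at once. Thus $\alpha(G)\le(1-\epsilon)m$, and in Lemma 1 we have $B\le(1-\epsilon)m+3m/2^d\le(1-\epsilon/2)m$. For every $X\in\Phi$ the lemma gives

$$m^r=|X|\le(1-\epsilon/2)^r\,m^r\,cost_1(X)^d,$$

that is, $cost_1(X)\ge\lambda^r$. $\square$

The main theorem of [11] and its regret version now follow.

**Theorem 3.** *If $P\ne NP$, then* MIN-MAX SELECTING ITEMS *has no polynomial time $\gamma$-approximation algorithm for any constant $\gamma>1$, even when all costs are 0 or 1.*

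*Proof.* Choose $r\ge1$ with $\lambda^r>\gamma$ and apply Theorem 2. A $\gamma$-approximate solution costs at most $\gamma$ for a yes-instance and more than $\gamma$ for a no-instance. Its cost therefore decides the NP-hard problem of Theorem 1. $\square$

**Theorem 4.** *Theorem 3 also holds for* MIN-MAX REGRET SELECTING ITEMS.

*Proof.* In the instances constructed above, each scenario has $(3m)^r-2^r\ge(3^r-2^r)m^r\ge p$ items of cost 0. Hence $F^*(S)=0$ for all $S\in\Gamma$, and $cost_2=cost_1$. $\square$

## 3 Hardness of approximation in terms of the number of scenarios

A growing lower bound is obtained by letting $r$ depend on $m$. To keep $K$ small, we pass to scenarios given by cliques of a prescribed size, as in [6, 11].

**Theorem 5.** *Fix $\delta\in(0,1)$. If* MIN-MAX SELECTING ITEMS *or* MIN-MAX REGRET SELECTING ITEMS *has a polynomial time $O(\log^{1-\delta}K)$-approximation algorithm, then every problem in NP can be solved in deterministic time $2^{(\log N)^{O(1)}}$, where $N$ is the input length.*

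*Proof.* We keep $\varphi$, $G$, $W$ and $\lambda$ from the proof of Theorem 2. We may assume that $m$ is large. Put

$$t=\lceil(\log m)^{1/\delta}\rceil,\qquad r=\lceil\log_\lambda t\rceil,$$

so that $t\le\lambda^r\le2^r$.

Say that two distinct words in $V^r$ *conflict* if, at the first position where they differ, their letters are adjacent in $G$. The $2^r$ words of cost 1 under a scenario of $\Gamma_r$ conflict pairwise. Indeed, if two of them have different first letters, these are the ends of an edge. Otherwise we delete the common first letter and use induction.

For each set of $t$ pairwise conflicting words, form a scenario under which these words cost 1 and all others cost 0. Call the resulting nonempty scenario set $\Gamma'$. The instance $(V^r,m^r,\Gamma')$ has $K\le(3m)^{rt}$ scenarios and can be built in time $m^{O(rt)}=2^{(\log m)^{O(1)}}$. Since $t\le 2^r$, the count in the proof of Theorem 4 shows that $cost_2=cost_1$ on this instance.

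If $\varphi$ is a yes-instance, then $W^r$ contains no conflicting pair, so its cost is at most 1. If $\varphi$ is a no-instance, we apply the proof of Theorem 2(ii), which is valid for every $r$. It shows that each feasible $X$ contains at least $\lambda^r\ge t$ words of cost 1 under some scenario of $\Gamma_r$. Any $t$ of these define a scenario of $\Gamma'$, so the cost of $X$ is at least $t$.

Finally, $\log m\le t^\delta$ and $r=O(\log t)$ give $\log K=O(t^{1+\delta}\log t)$. Hence

$$\log^{1-\delta}K=O(t^{1-\delta^2}\log t)=o(t).$$

For large $m$ the assumed algorithm thus has ratio less than $t$, and it solves the problem of Theorem 1 in quasi-polynomial time. $\square$

## 4 Concluding remarks

We have obtained the constant factor inapproximability of MIN-MAX (REGRET) SELECTING ITEMS, assuming $P\neq NP$, from the basic PCP theorem and one induction. One may ask whether the PCP theorem can be avoided too, as it is for shortest paths in [14].

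There is an obstacle to this. Both the proof in [11] and ours show, for every constant $\gamma$, that it is NP-hard to distinguish an optimum of at most 1 from an optimum above $\gamma$ on instances with 0-1 costs. By Proposition 1 in Appendix A, this statement already implies that MAX INDEPENDENT SET has no constant factor approximation unless P=NP. That is a theorem of Arora and Safra [4], and every proof of it known to us uses probabilistically checkable proofs. This observation does not cover reductions that produce other kinds of instances.

Under its complexity assumption, Theorem 5 shows that the exponent of $\log K$ in Doerr's ratio [8] cannot be lowered. It does not determine the exact order of the best ratio for either criterion.

## A A reduction in the opposite direction

The following proposition is used only for the remark in Section 4.

**Proposition 1.** *Let $\rho\ge1$ be a fixed integer. Suppose that a polynomial time algorithm finds, in every graph $H$, an independent set of size at least $\alpha(H)/\rho$. Then, for every instance of* MIN-MAX SELECTING ITEMS *with 0-1 costs and optimum at most 1, a solution of cost at most $2\rho+1$ can be found in polynomial time.*

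*Proof.* Let $H$ be the graph on $U$ in which two items are adjacent if both cost 1 under a common scenario. A set is independent in $H$ exactly when it costs at most 1 under every scenario. In particular, $H$ has an independent set $I^*$ of size $p$.

We maintain an independent set $I$, initially empty. If $|I|\ge p$, we output $p$ of its items. Otherwise let $q=p-|I|$. Run the assumed algorithm $2\rho$ times, each time on the graph obtained from $H$ by deleting $I$ and the sets already found in this round. Let $Z$ be the union of $I$ and these $2\rho$ sets. If $|Z|\ge p$, we output any $p$ items of $Z$. They are covered by $2\rho+1$ independent sets, so their cost is at most $2\rho+1$.

Suppose that $|Z|<p$. Then one of the $2\rho$ sets has fewer than $q/(2\rho)$ items. The graph in which it was found has independence number less than $q/2$ and contains $I^*\setminus Z$. Thus $|I^*\setminus Z|<q/2$. Since $|Z|<|I^*|$, we also have $|Z\setminus I^*|<q/2$.

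Take a maximal matching in the subgraph induced by $Z$, and let $I'$ be the set of unmatched nodes of $Z$. This set is independent. Each matching edge has an end in $Z\setminus I^*$, so there are fewer than $q/2$ such edges, and each covers at most one node of $I^*$. Consequently

$$|I'|>|Z\cap I^*|-q/2>p-q=|I|.$$

We replace $I$ by $I'$ and repeat. At most $p$ replacements occur before a solution is output. $\square$
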